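# Pointwise Inference in Spline Regression without Undersmoothing: The Infimum t-Statistic over the Number of Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang (2017) proposed a confidence interval (CI) based on the infimum of the t-statistics over different series terms, and proved nominal coverage under undersmoothing. This paper shows that splines with evenly spaced knots do not need this condition. I consider a scalar covariate, a fixed interior point, and a search over a growing number of consecutive knot counts of the same order. The t-statistics converge to a Gaussian field indexed by the knot spacing and by the position of the point within its cell. For quadratic splines, and for higher odd orders, *zero bias is least favorable*. The critical value computed as if there were no bias is therefore valid at the mean-squared error optimal rate, provided the regression function has as many derivatives at the point as the order of the spline. For even orders this can fail, and a modified critical value below the normal one is valid. Under zero bias, the mean limiting length of the 95% CI with the zero-bias critical value is at most 1.005 times that of the widest conventional CI in the search. The results extend to derivatives.

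*Keywords:* Regression splines, Pointwise confidence interval, Specification search, Undersmoothing, Log-concavity.

*JEL classification:* C12, C14.

## 1 Introduction

Let $\{y_i,x_i\}_{i=1}^n$ be a random sample from

$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i|x_i)=0,\qquad x_i\in[0,1].\tag{1.1}$$

The parameter of interest is $\theta_0=g_0^{(\ell)}(x)$ at a fixed interior point $x$, with $\ell=0$ as the leading case. It is estimated by least squares on splines of order $r$ (degree $r-1$) with $K$ cells of equal length. At the mean-squared error (MSE) optimal rate $K\asymp n^{1/(2r+1)}$, the bias is as large as the standard error, and the conventional CI can undercover. The usual remedies are undersmoothing and bias correction.

Kang (2017) suggested computing the estimates $\hat\theta_K$ and standard errors $\widehat{se}_K$ over a set $\mathcal K_n$, and reporting

$$CI(c)=\Big[\min_{K\in\mathcal K_n}(\hat\theta_K-c\,\widehat{se}_K),\ \max_{K\in\mathcal K_n}(\hat\theta_K+c\,\widehat{se}_K)\Big].\tag{1.2}$$

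His critical value is a quantile of the infimum of the absolute t-statistics, simulated under zero bias, and is smaller than the normal one. He establishes nominal coverage when every $K$ is undersmoothed. Otherwise he obtains a lower bound below the nominal level. The motivation is that the infimum will locate a large $K$ with a small bias.

This paper asks what the search locates when the candidates are splines with evenly spaced knots. Adding one knot hardly changes the spacing, but it moves all the other knots. The position of $x$ within its cell, $\phi=\{Kx\}$, which I call the *phase*, advances by $x$ modulo one. I show that

$$\frac{\hat\theta_K-\theta_0}{\widehat{se}_K}\approx Z(\tau,\phi)+b\,\nu(\tau,\phi),$$

where $\tau$ is $K$ relative to its largest value, $Z$ is a Gaussian field, $\nu$ is a known function, and $b$ is proportional to $g_0^{(r)}(x)$. The function $\nu$ generally changes sign with the phase, so the estimates are biased in both directions. The interval misses $\theta_0$ only if they all err in the same direction. This has the following consequences, under the conditions of Section 3.

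First, when $r-\ell$ is odd, the limiting probability of missing on either side is largest at $b=0$. Kang's interval is then valid without undersmoothing, bias estimation, or a bound on the bias. It suffices that $g_0$ be bounded and $r$ times differentiable at $x$ and that $K$ grow at least at the MSE optimal rate. The point must be irrational if $\ell=r-1$. This covers quadratic splines for the regression function and cubic splines for its slope.

Second, parity matters. For every even $r$, with $\ell=0$, I give an example in which the zero-bias critical value fails at small significance levels. I also provide a critical value that is valid for even $r-\ell$ and is still below the normal one.

Third, at irrational points the normal critical value tolerates considerable oversmoothing, for either parity. If $g_0$ has $2r$ bounded derivatives, inference on $g_0(x)$ needs only $K/n^{1/(4r+1)}\to\infty$. The conventional undersmoothing condition is $K/n^{1/(2r+1)}\to\infty$.

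Finally, the search costs almost nothing when there is no bias. With the zero-bias critical value, the test is at least as likely to reject in the correct direction as the conventional t-test with the largest standard error in $\mathcal K_n$. The mean limiting length of the 95% CI is at most 1.005 times that of the corresponding conventional CI. Bias adds at most its own range over $\mathcal K_n$ to this bound.

### 1.1 Related literature

The closest work is Kang (2017), from which I take the interval and the problem. His limit theory uses the first $K$ terms of one fixed basis. It does not cover the evenly placed knots in his simulations, because those spaces are not nested. His Remarks 4.1 and 4.2 raise the question of power, which Theorem 5.2 addresses. The published version, Kang (2021), studies the supremum of the t-statistics under undersmoothing. Armstrong and Kolesár (2018) study the supremum over kernel bandwidths, where no phase arises. Cattaneo, Farrell and Feng (2020) obtain valid spline inference at the MSE optimal rate by bias correction with a higher-order basis. Their theory also covers several covariates and uniform bands, which I do not consider.

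Several ingredients are known. The Bernoulli polynomial form of the leading bias is due to Barrow and Smith (1978), Zhou, Shen and Wolfe (1998), and Zhou and Wolfe (2000). Equivalent kernels were derived by Huang and Studden (1993) and Schwarz and Krivobokova (2016), and Lemma 2 follows the Fourier method of the latter. Scott (1985) reduces the bias of a histogram by averaging over shifts of its bins.

Taking a union of conventional intervals is the intersection-union principle of Berger (1982). Kuchibhotla, Balakrishnan and Wasserman (2024) form CIs from the hull of independent estimators with controlled median bias. Kaplan and Liu (2025) find that coverage can increase with bias when the MSE is bounded by that of an unbiased estimator. Combining symmetry with log-concavity is familiar from Anderson (1955) and Prékopa (1973). To my knowledge, the limit over scale and phase and the resulting coverage and length theorems for (1.2) are new.

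Section 2 defines the estimator, and Section 3 derives the joint limit of the t-statistics. Section 4 studies the test and its critical values. Section 5 gives coverage and length. Section 6 works out an example, and Section 7 concludes. Proofs are in Appendix A.

### 1.2 Notation

I write $\{t\}$ for the fractional part of $t$, $\langle t\rangle=1+|t|$, and $t_+=t\vee0$. $\Phi$ and $\Phi'$ are the standard normal distribution and density functions. Throughout, $0<\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha/2)$. $B_m$ is the Bernoulli polynomial of degree $m$, and $W$ is a two-sided standard Brownian motion. Weak convergence is denoted by $\Rightarrow$, and $C$ is a constant that may change from line to line.

## 2 Model framework and estimation

Fix integers $r\ge1$ and $0\le\ell<r$. Let $M$ be the $r$-fold convolution of $1_{[0,1)}$, the B-spline of order $r$. The functions

$$P_K(t)=\big(M(Kt-j)\big)_{j=1-r}^{K-1}$$

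span the splines of order $r$ on $[0,1]$ with simple knots at $1/K,\dots,(K-1)/K$. Let $\hat g_K$ be the least squares fit of $y_i$ on $P_K(x_i)$, with residuals $\hat\varepsilon_{Ki}$. Define the weights $w_{Ki}$, the standard error, and the t-statistic by

$$\hat\theta_K=\hat g_K^{(\ell)}(x)=\sum_{i=1}^nw_{Ki}y_i,\qquad \widehat{se}_K^2=\sum_{i=1}^nw_{Ki}^2\hat\varepsilon_{Ki}^2,\qquad T_n(K)=\frac{\hat\theta_K-\theta_0}{\widehat{se}_K}.$$

Write $L_n(c)$ and $U_n(c)$ for the endpoints of (1.2). I allow $c<0$, in which case the interval may be empty. Note that

$$L_n(c)>\theta_0\iff\min_{K\in\mathcal K_n}T_n(K)>c,\qquad U_n(c)<\theta_0\iff\max_{K\in\mathcal K_n}T_n(K)<-c.\tag{2.1}$$

## 3 Asymptotic distribution

**Assumption 3.1.** *(Set of knot counts)* $\mathcal K_n=\{\underline K,\underline K+1,\dots,\bar K\}$, where the endpoints may depend on the data. There are a constant $\underline\tau\in(0,1]$ and a deterministic sequence $K_n\to\infty$ with $K_n\log n/n\to0$ such that, in probability,

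$$\bar K/K_n\to1,\qquad \underline K/K_n\to\underline\tau,\qquad \bar K-\underline K\to\infty.$$

For example, take any selector $\hat K$ with $\hat K/K_n\to1$ in probability. One may then use the integers in $[\hat K/2,\hat K]$ or in $[\hat K-\hat K^{1/2},\hat K]$. No $K$ larger than the selected one is needed.

**Assumption 3.2.** *(Regularity conditions)*

(i) $(x_i,\varepsilon_i)$ are i.i.d. with a law that does not depend on $n$. The density $f$ of $x_i$ is bounded and bounded away from zero on $[0,1]$, and is continuous at $x$.

(ii) $\sigma^2(t)=E(\varepsilon_i^2|x_i=t)$ is continuous and positive at $x$, and $\sup_tE(\varepsilon_i^4|x_i=t)<\infty$.

(iii) $x\in(0,1)$ is fixed. If $\ell=r-1$, then $x$ is irrational.

Fix an integer $p$ with $r\le p<2r+\ell$, a constant $A$, and a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$. Let $\mathcal G_p$ be the class of measurable functions $g$ for which there are numbers $g^{(m)}(x)$ with

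$$\Big|g(t)-\sum_{m=0}^pg^{(m)}(x)\frac{(t-x)^m}{m!}\Big|\le\omega(|t-x|)\,|t-x|^p\ \text{ on }[0,1],\qquad \max_{r\le m\le p}|g^{(m)}(x)|\le A.$$

**Assumption 3.3.** *(Smoothness)* $g_0\in\mathcal G_p$, where $g_0$ may depend on $n$, and $\sqrt n\,K_n^{-p-1/2}\omega(1/K_n)\to0$.

This is not an undersmoothing condition, since it restricts only the Taylor remainder. With $p=r$, it holds whenever $n\lesssim K_n^{2r+1}$, which includes the MSE optimal rate. Every bounded measurable function that is $r$ times differentiable at $x$ belongs to $\mathcal G_r$ for some $A$ and $\omega$. Neither of these is used by any procedure below.

I now define the limit. Let $G$ be the bi-infinite matrix with entries $G_{jj'}=\int M(t-j)M(t-j')dt$. For $s=(\tau,\phi)$ in $S^+=[\underline\tau/2,2]\times[0,1]$, the equivalent kernel is

$$k_s(u)=\tau^{\ell+1}\sum_{j\in\mathbb Z}a_j(\phi)M(\tau u+\phi-j),\qquad a_j(\phi)=\sum_{j'=1-r}^0M^{(\ell)}(\phi-j')(G^{-1})_{j'j}.\tag{3.1}$$

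Each $a_j$ is a polynomial on $(0,1)$ and is extended to $[0,1]$ by continuity. Set

$$X(s)=\int k_s\,dW,\qquad v(s)^2=\int k_s^2\,du,\qquad \mu(s)=\big(\tau^{\ell-m}B_{m-\ell}(\phi)\big)_{m=r}^p,$$

and let $Z=X/v$ and $\nu=\mu/v$. The index set is $S=[\underline\tau,1]\times D_x$, where

$$D_x=\begin{cases}[0,1]&\text{if }x\text{ is irrational},\\ \{0,1/q,\dots,(q-1)/q\}&\text{if }x\text{ has denominator }q\text{ in lowest terms}.\end{cases}$$

Finally, let $s_K=(K/K_n,\{Kx\})$, $N=nf(x)/K_n$, and $d_n=\sigma(x)K_n^\ell/\sqrt N$. The size of the bias is measured by the vector $b_n=(b_{nm})_{m=r}^p$, where

$$b_{nm}=-\binom{\ell-r}{m-r}\frac{\sqrt N\,g_0^{(m)}(x)}{\sigma(x)(m-\ell)!\,K_n^m}.$$

The generalized binomial coefficients are nonzero, and $b_n$ may diverge.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, $X$ has continuous paths and $v$ is continuous and positive. There are processes $X_n\Rightarrow X$ in $\ell^\infty(S^+)$ such that, uniformly in $K\in\mathcal K_n$,*

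$$\frac{\hat\theta_K-\theta_0}{d_n}=X_n(s_K)+b_n'\mu(s_K)+o_p(1+\|b_n\|),\qquad \frac{\widehat{se}_K}{d_n}=v(s_K)+o_p(1).\tag{3.2}$$

*Moreover, $\{s_K:K\in\mathcal K_n\}$ converges to $S$ in Hausdorff distance, in probability.*

**Remark 3.1** (Comparison with nested bases). Kernels with different phases modulo one are linearly independent (Lemma 2). Hence $T_n(K+1)-T_n(K)$ does not vanish asymptotically, and no limit process with continuous paths can be indexed by $K/\bar K$ alone. The limit $Z$ is free of $f$ and $\sigma^2$, but its index set depends on the arithmetic of $x$.

## 4 Test statistic

By (2.1), the test associated with $CI(c)$ rejects when $\max\{\min_KT_n(K),-\max_KT_n(K)\}>c$. This statistic equals $\min_K|T_n(K)|$ when all the t-statistics have the same sign, and is negative otherwise.

### 4.1 Asymptotic distribution of the test statistic

Define

$$\Psi(c,b)=P\Big(\min_{s\in S}\big(Z(s)+b'\nu(s)\big)>c\Big).$$

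This function is continuous and strictly decreasing in $c$ (Lemma 4). Let $c(b)$ solve $\Psi(c(b),b)=\alpha/2$, and call $c^0=c(0)$ the *zero-bias critical value*.

**Corollary 4.1.** *Suppose Assumptions 3.1–3.3 hold and $\hat c\xrightarrow{p}c\in\mathbb R$.*

1. *If $b_n\to b$, then $P(L_n(\hat c)>\theta_0)\to\Psi(c,b)$ and $P(U_n(\hat c)<\theta_0)\to\Psi(c,-b)$.*
2. *Suppose either that $x$ is irrational, or that $p=r$ and it is not the case that $x=1/2$ with $r-\ell$ odd. Then $b'\nu$ takes both signs on $S$ for every $b\ne0$. If $\|b_n\|\to\infty$, both probabilities in part 1 tend to zero.*

A bias that dominates the standard error thus drives the rejection probability to zero. The remaining question is whether a moderate bias can raise it.

### 4.2 Asymptotic size

When $p=r$, the parameter $b$ is a scalar. The next theorem is the main step.

**Theorem 4.1.** *Suppose $p=r$, $r-\ell$ is odd, and Assumption 3.2(iii) holds. For every $\underline\tau\in(0,1]$ and every $c$, the function $b\mapsto\Psi(c,b)$ is even and nonincreasing in $|b|$. In particular, $\Psi(c^0,b)\le\alpha/2$ for all $b$.*

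The event that all t-statistics exceed $c$ is convex, so its probability is log-concave in $b$. Reflecting the knots about $x$ replaces $\phi$ by $1-\phi$. The reflection maps $D_x$ onto itself modulo one, preserves the law of $Z$, and reverses the sign of the bias. An even log-concave function is largest at zero.

When $r-\ell$ is even, the reflection preserves the bias, and the conclusion can fail.

**Proposition 4.1.** *Let $p=r$ be even, $\ell=0$, $x=1/2$, and $\underline\tau=1$. Then $\sup_b\Psi(c^0,b)/\alpha\to\infty$ as $\alpha\to0$.*

For even $r-\ell$ and $p=r$, I therefore use the least favorable value $c^{\rm LF}=\sup_bc(b)$.

### 4.3 Critical values

Let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data. Put

$$T_K^*=\sum_{i=1}^n\frac{w_{Ki}\hat\varepsilon_{Ki}e_i}{\widehat{se}_K},\qquad \hat\nu_K=\frac{K^{\ell-r}B_{r-\ell}(\{Kx\})}{\widehat{se}_K}.$$

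Let $\hat c(b)$ be the conditional $1-\alpha/2$ quantile of $\min_K(T_K^*+b\hat\nu_K)$. Define

$$\hat c^0=\hat c(0),\qquad \hat c^{\rm LF}=\sup_b\hat c(b),\qquad \hat c^{\inf}=\text{conditional }1-\alpha\text{ quantile of }\min_K|T_K^*|.$$

The last is Kang's critical value, computed from the full estimated covariance matrix as in Kang (2017, footnote 4). His shortcut based on ratios of standard errors relies on nesting and is not used here. None of the three requires knowing whether $x$ is rational.

**Proposition 4.2.** *Suppose Assumptions 3.1–3.3 hold.*

1. *$\hat c^0\xrightarrow{p}c^0<z$.*
2. *$\hat c^{\inf}\ge\hat c^0$. If $x$ is irrational, then $\hat c^{\inf}\xrightarrow{p}c^0\vee0$.*
3. *If $p=r$ and $r-\ell$ is even, then $\hat c^{\rm LF}\xrightarrow{p}c^{\rm LF}<z$.*

## 5 Confidence interval

**Theorem 5.1.** *Suppose Assumptions 3.1–3.3 hold. Then*

$$\limsup_{n\to\infty}P(L_n(\hat c)>\theta_0)\le\alpha/2,\qquad \limsup_{n\to\infty}P(U_n(\hat c)<\theta_0)\le\alpha/2,\tag{5.1}$$

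*and hence $\liminf_nP(\theta_0\in CI(\hat c))\ge1-\alpha$, in each of the following cases.*

1. *$p=r$, $r-\ell$ is odd, and $\hat c$ is $\hat c^0$ or $\hat c^{\inf}$. If $x=1/2$, assume also that $n\lesssim K_n^{2r+1}$.*
2. *$p=r$, $r-\ell$ is even, and $\hat c=\hat c^{\rm LF}$.*
3. *$r\le p<2r+\ell$, $x$ is irrational, and $\hat c=z$.*

*If $b_n\to0$ and $\hat c=\hat c^0$, both probabilities in (5.1) converge to $\alpha/2$. If in addition $c^0\ge0$, the coverage converges to $1-\alpha$.*

Because $g_0$ may vary with $n$, these bounds are uniform over $\mathcal G_p$ when $\mathcal K_n$ is deterministic. In case 1 with $c^0\ge0$, the worst-case coverage of $CI(\hat c^0)$ therefore converges to exactly $1-\alpha$. It is attained by polynomials of degree less than $r$, which the splines fit without bias.

**Remark 5.1** (Oversmoothing). In case 3, take $\ell=0$, $p=2r-1$, and $\omega(t)=Ct$. The rate condition in Assumption 3.3 becomes $K_n/n^{1/(4r+1)}\to\infty$. For cubic splines, the exponent is $1/17$ in place of the usual $1/9$. If instead $p=r$ and $g_0$ is fixed with $g_0^{(r)}(x)\ne0$, the rate condition in Assumption 3.3 can be dropped. The Taylor remainder in (A.6) is then automatically $o_p(|b_n|)$.

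I next consider length and power. Put $\bar v=\max_Sv$ and

$$U_b=\max_S(X+b'\mu+c^0v),\qquad L_b=\min_S(X+b'\mu-c^0v).$$

In units of $d_n$, the widest conventional CI in $\mathcal K_n$ has limiting length $2z\bar v$.

**Theorem 5.2.** *Suppose Assumptions 3.1–3.3 hold and $b_n\to b$. Then $(L_n(\hat c^0)-\theta_0,\ U_n(\hat c^0)-\theta_0)/d_n$ converges in distribution to $(L_b,U_b)$. Moreover,*

$$P(U_0\le t)=P(L_0\ge-t)\ge\Phi(t/\bar v-z)\quad\text{for all }t\ge0,\tag{5.2}$$

$$E(U_b-L_b)_+\le2\bar v\,[z\Phi(z)+\Phi'(z)]+\Big(\max_Sb'\mu-\min_Sb'\mu\Big).\tag{5.3}$$

The right side of (5.2) is the limiting probability that the widest conventional CI lies below the false value $\theta_0+td_n$, when there is no bias. The search excludes every such value at least as often. At $\alpha=0.05$, $z\Phi(z)+\Phi'(z)=1.9694<1.005z$. The proof of (5.2) and (5.3) uses only Gaussianity, so these bounds also apply to the limit process for nested bases.

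**Remark 5.2** (Cost of bias). The interval protects against bias by widening, and its length grows without bound as $\|b\|\to\infty$ under the conditions of Corollary 4.1.2. A bias-corrected interval does not have this drawback. I make no claim that (1.2) is optimal.

## 6 Illustrative example: the regressogram

Let $r=p=1$, $\ell=0$, and $\underline\tau=1$, and let $x$ be irrational. The estimate is the mean of $y_i$ in the bin containing $x$. Here $v=1$, $\nu=\phi-1/2$, and

$$Z=W(1-\phi)-W(-\phi),$$

which is the process of Slepian (1961). Noonan and Zhigljavsky (2019, equation (2.6)) give its probability of staying below a line, conditional on the initial value. Integrating over that value yields

$$\Psi(c,b)=\Phi(a_-)\Phi(a_+)-\frac{\Phi'(a_-)\Phi(a_+)-\Phi'(a_+)\Phi(a_-)}{b},\qquad a_\pm=-c\pm b/2.$$

Letting $b\to0$ gives

$$\Psi(c,0)=\Phi(-c)^2-\Phi'(c)^2+c\,\Phi'(c)\Phi(-c).$$

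At $\alpha=0.05$, the common limit of $\hat c^0$ and $\hat c^{\inf}$ is $c^0\approx0.508$. Table 1 evaluates these formulas.

**Table 1: Limiting coverage (%) of nominal 95% intervals**

| Absolute value of $b$ | 0 | 1 | 2 | 4 |
|---|---|---|---|---|
| $CI(\hat c^{\inf})$ | 95.0 | 95.8 | 97.4 | 99.6 |
| Conventional CI, worst phase | 95.0 | 92.1 | 83.0 | 48.4 |

The bounds in Kang (2017) compare the infimum with the least biased single t-statistic. Here that argument would guarantee only $2\Phi(c^0)-1\approx39\%$.

Integrating the distribution $\Psi(\cdot,0)$ gives $E\max Z=2/\sqrt\pi$. At $b=0$ the mean limiting length is therefore $2(c^0+2/\sqrt\pi)\approx3.27$ standard errors, against $3.92$ for the conventional CI.

## 7 Conclusion

A search over the number of evenly spaced knots is also a search over their position relative to the point of interest. Under the conditions above, this makes the infimum t-statistic valid without undersmoothing, and for odd $r-\ell$ the zero-bias critical value needs no adjustment.

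The results are pointwise in $x$ and do not extend to the boundary, where the phase is constant. I have not determined whether the zero-bias critical value is valid for even $r-\ell$ at conventional significance levels.

## A Proofs

I use the following standard facts about Bernoulli polynomials, for $m\ge1$:

$$B_m(1-\phi)=(-1)^mB_m(\phi),\qquad \int_0^1B_m=0,\qquad \sum_{j=0}^{q-1}B_m(j/q)=q^{1-m}B_m(0),\tag{A.1}$$

$$\sum_{h\ne0}(2\pi h)^{-m}e^{2\pi\mathrm ih\phi}=-\mathrm i^mB_m(\phi)/m!,\qquad 0<\phi<1,\tag{A.2}$$

where the sum is taken symmetrically. For even $m$, $B_m(0)\ne0$. For odd $m\ge3$, the zeros of $B_m$ in $[0,1]$ are $0$, $1/2$, and $1$.

Write $\sigma=\sigma(x)$ and $u_i=K_n(x_i-x)$. Let $\mathcal K^+$ be the set of integers in $[\underline\tau K_n/2,2K_n]$. It contains $\mathcal K_n$ with probability approaching one. All uniform estimates are proved over $\mathcal K^+$, so they apply to a data-dependent $\mathcal K_n$.

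### A.1 Proof of Theorem 3.1

For $K\in\mathcal K^+$, write $(\tau,\phi)=s_K$ and subtract $\lfloor Kx\rfloor$ from the indices of the basis. The $j$th regressor is then $M(\tau u_i+\phi-j)$. Define

$$(\hat G_K)_{jj'}=\frac\tau N\sum_iM(\tau u_i+\phi-j)M(\tau u_i+\phi-j').$$

Define $\hat a_{Kj}$ and $\hat k_K$ as in (3.1) with $\hat G_K$ in place of $G$, setting $\hat a_{Kj}=0$ for indices outside the basis. The least squares formula gives

$$w_{Ki}=K_n^\ell N^{-1}\hat k_K(u_i).$$

**Lemma 1.** *There are $C,\gamma>0$ such that $|(G^{-1})_{jj'}|\le Ce^{-\gamma|j-j'|}$. With probability approaching one, the same bound holds for every $\hat G_K^{-1}$, $K\in\mathcal K^+$. For every $\kappa\ge0$,*

$$\sup_{s\in S^+}\int\langle u\rangle^\kappa|dk_s|<\infty,\qquad \max_{K\in\mathcal K^+}\int\langle u\rangle^\kappa|d(\hat k_K-k_{s_K})|=o_p(1).$$

*Consequently, $\max_K\sup_u\langle u\rangle^\kappa|\hat k_K(u)|=O_p(1)$.*

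*Proof.* On each cell, exactly $r$ B-splines are nonzero, and they are linearly independent. Each basis function is nonzero on at least one and at most $r$ cells. Summing quadratic forms over the cells and using the bounds on $f$, the spectra of $G$ and of all $E\hat G_K$ lie in an interval $[2\lambda,\Lambda/2]$ with $\lambda>0$.

Each entry of $\hat G_K$ is a sum of independent terms bounded by $2/N$, with total variance $O(1/N)$. By Bernstein's inequality, it deviates from its mean by more than $\eta$ with probability at most $2e^{-C_\eta N}$. There are $O(K_n^2)$ entries within the bands of these matrices, and $N/\log n\to\infty$. Thus $\max_K\|\hat G_K-E\hat G_K\|=o_p(1)$ in operator norm, and all spectra lie in $[\lambda,\Lambda]$ with probability approaching one.

For any of these matrices $\Gamma$,

$$\Gamma^{-1}=\Lambda^{-1}\sum_{m\ge0}(I-\Gamma/\Lambda)^m.$$

The $m$th summand has norm at most $(1-\lambda/\Lambda)^m$, and its $(j,j')$ entry vanishes when $|j-j'|>mr$. This gives the exponential bound, which is the classical decay property of Demko (1977).

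Since $x$ is interior and $f$ is continuous there, $(\hat G_K)_{jj'}\xrightarrow{p}G_{jj'}$ for fixed $j,j'$, uniformly in $K$. A fixed entry of the $m$th summand involves finitely many entries of $\Gamma$. Hence the same convergence holds for the inverses, and $\max_K|\hat a_{Kj}-a_j(\phi)|=o_p(1)$ for each $j$. Finally,

$$\int\langle u\rangle^\kappa|dM(\tau u+\phi-j)|\le C\langle j\rangle^\kappa.$$

Summing over $j$ with the exponential bound proves both displayed claims. The last claim follows from $\langle u\rangle^\kappa|k(u)|\le\int\langle t\rangle^\kappa|dk(t)|$, which holds for $k$ vanishing at $\pm\infty$. *Q.E.D.*

**Lemma 2.**

1. *$\int k_su^\ell du=\ell!$, and for $r\le m<2r+\ell$,*
$$\int k_s(u)u^mdu=-\binom{\ell-r}{m-r}\frac{m!}{(m-\ell)!}\,\tau^{\ell-m}B_{m-\ell}(\phi).$$
2. *$k_{(\tau,1-\phi)}(u)=(-1)^\ell k_{(\tau,\phi)}(-u)$ for almost every $u$. If $\ell\le r-2$, then $k_{(\tau,0)}=k_{(\tau,1)}$.*
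3. *$k_{(\tau,\phi)}$ and $k_{(\tau,\phi')}$ are linearly independent if $\phi-\phi'\notin\mathbb Z$.*

*Proof.* By scaling and continuity, it suffices to prove part 1 for $\tau=1$ and $0<\phi<1$. Let

$$\tilde M(\xi)=\int M(t)e^{-\mathrm i\xi t}dt=\Big(\frac{1-e^{-\mathrm i\xi}}{\mathrm i\xi}\Big)^r.$$

The Toeplitz matrix $G$ has symbol $\psi(\xi)=\sum_h|\tilde M(\xi+2\pi h)|^2$. Poisson summation gives

$$\sum_jM^{(\ell)}(\phi-j)e^{\mathrm i\xi(j-\phi)}=\sum_h(\mathrm i(\xi+2\pi h))^\ell\tilde M(\xi+2\pi h)e^{2\pi\mathrm ih\phi}.\tag{A.3}$$

By (3.1), $\int k_se^{\mathrm i\xi u}du$ equals the left side of (A.3) multiplied by $\overline{\tilde M(\xi)}/\psi(\xi)$. Since $\tilde M(\xi+2\pi h)=\tilde M(\xi)\,\xi^r(\xi+2\pi h)^{-r}$, for $|\xi|<1$ we obtain

$$\int k_s(u)e^{\mathrm i\xi u}du=\mathrm i^\ell\,\frac{\xi^\ell+\xi^r\sum_{h\ne0}(\xi+2\pi h)^{\ell-r}e^{2\pi\mathrm ih\phi}}{1+\xi^{2r}\sum_{h\ne0}(\xi+2\pi h)^{-2r}}.$$

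The denominator does not affect powers of $\xi$ below $2r+\ell$. The coefficient of $\xi^\ell$ is $\mathrm i^\ell$. For $r\le m<2r+\ell$, the binomial series and (A.2) show that the coefficient of $\xi^m$ is

$$-\mathrm i^m\binom{\ell-r}{m-r}\frac{B_{m-\ell}(\phi)}{(m-\ell)!}.$$

On the left, it is $\mathrm i^m\int k_su^mdu/m!$. This proves part 1.

For part 2, substitute $j\mapsto1-r-j$ and $j'\mapsto1-r-j'$ in (3.1). Use $M(r-t)=M(t)$ almost everywhere and the fact that $G^{-1}$ is symmetric and Toeplitz. If $\ell\le r-2$, then $M^{(\ell)}$ is continuous, so $a_j(1)=a_{j-1}(0)$ and $k_{(\tau,1)}=k_{(\tau,0)}$.

In part 3, the two kernels are nonzero piecewise polynomials with disjoint sets of knots. If they were proportional, each would be a single polynomial. This is impossible for a nonzero square integrable function. *Q.E.D.*

For variables $\zeta_i$, define the partial sum process and a weighted norm by

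$$H[\zeta](u)=\sum_i\zeta_i\big(1\{u_i<u\}-1\{u_i<0\}\big),\qquad \|H\|_w=\sup_u\frac{|H(u)|}{\langle u\rangle^{p+2}}.$$

If $k$ is right-continuous, has bounded variation, and vanishes at $\pm\infty$, then

$$\sum_i\zeta_ik(u_i)=-\int H[\zeta]\,dk.\tag{A.4}$$

Put $W_n=H[\varepsilon]/(\sigma\sqrt N)$, $Q_n=H[\varepsilon^2]/(\sigma^2N)$, and $F_{nm}=H[u^m]/N$.

**Lemma 3.** *In the norm $\|\cdot\|_w$, we have $W_n\Rightarrow W$, $Q_n(u)\xrightarrow{p}u$, and $F_{nm}(u)\xrightarrow{p}u^{m+1}/(m+1)$ for $0\le m\le p$.*

*Proof.* First restrict to $|u|\le R$. Then $W_n$ is an empirical process over a VC class with index bounded in $n$. Its envelope $C\sqrt{K_n}\,|\varepsilon_i|1\{|u_i|\le R\}$ has bounded second moment. The fourth moment is $O(K_n)=o(n)$, which gives the Lindeberg condition. Increments have variance at most $C|u-u'|$, and the covariances converge to those of $W$ because $f$ and $\sigma^2$ are continuous at $x$. These are the conditions of Theorem 2.11.22 in van der Vaart and Wellner (1996), so $W_n\Rightarrow W$ on $[-R,R]$.

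The means of $Q_n(u)$ and $F_{nm}(u)$ converge to the stated limits, and their variances are $O(1/N)$. These processes are monotone on each half-line, so the convergence is uniform on $[-R,R]$.

For the tails, each of these processes and its limit satisfies

$$E\sup_{|u|\le R}|H(u)|\le CR^{p+1},\qquad R\ge1.$$

For $W_n$, this is Doob's inequality conditional on the covariates. For $Q_n$ and $F_{nm}$, it follows from monotonicity. Summing over dyadic intervals gives $E\sup_{|u|>R}|H(u)|/\langle u\rangle^{p+2}\le C/R$. Let $R\to\infty$. *Q.E.D.*

*Proof of Theorem 3.1.* Integration by parts gives

$$X(s)=-\int W\,dk_s=-\tau^{\ell+1}\sum_ja_j(\phi)\int W\Big(\frac{t+j-\phi}\tau\Big)dM(t).$$

This is a uniformly convergent series of continuous functions of $s$. Likewise, $s\mapsto k_s$ is continuous in $L^2$. Hence $v$ is continuous, and it is positive by Lemma 2.1.

Define $X_n(s)=-\int W_n\,dk_s$. By Lemma 1, the map $H\mapsto-\int H\,dk_s$ is bounded from $\|\cdot\|_w$ into $\ell^\infty(S^+)$. Lemma 3 then gives $X_n\Rightarrow X$.

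Let $g_T$ be the Taylor polynomial of $g_0$ at $x$ of degree $r-1$. Least squares reproduces $g_T$, and $g_T^{(\ell)}(x)=\theta_0$. Therefore

$$\frac{\hat\theta_K-\theta_0}{d_n}=\frac1{\sigma\sqrt N}\sum_i\hat k_K(u_i)\Big[\varepsilon_i+\sum_{m=r}^p\frac{g_0^{(m)}(x)}{m!\,K_n^m}u_i^m+R_i\Big],\tag{A.5}$$

where $|R_i|\le K_n^{-p}\omega(1/K_n)\langle u_i\rangle^{p+1}$ by concavity of $\omega$.

By (A.4) and Lemmas 1 and 3, uniformly in $K$, the error term in (A.5) is $X_n(s_K)+o_p(1)$ and

$$N^{-1}\sum_i\hat k_K(u_i)u_i^m=\int k_{s_K}u^mdu+o_p(1).$$

By Lemma 2.1, the polynomial terms therefore contribute $b_n'\mu(s_K)+o_p(\|b_n\|)$. The variable $J_n=N^{-1}\sum_i\langle u_i\rangle^{-2}$ has bounded mean. By the last claim of Lemma 1, the remainder contributes

$$O_p(1)\,J_n\sqrt N\,K_n^{-p}\omega(1/K_n),\tag{A.6}$$

which is $o_p(1)$ by Assumption 3.3. This proves the first expansion in (3.2).

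For the standard error, note that $|(g_0-g_T)(x_i)|\le CK_n^{-r}\langle u_i\rangle^r$. The B-spline coefficients of $\hat g_K-g_T$ are $\hat G_K^{-1}\chi_K$, where

$$\chi_{Kj}=\frac\tau N\sum_iM(\tau u_i+\phi-j)\big(\varepsilon_i+(g_0-g_T)(x_i)\big).$$

On the support of the $j$th B-spline, $\langle u\rangle\asymp\langle j\rangle$. Using (A.4) for the error term,

$$|\chi_{Kj}|\le C\delta_n\langle j\rangle^{p+2},\qquad \delta_n=N^{-1/2}\|W_n\|_w+K_n^{-r}(1+J_n).$$

By the exponential decay in Lemma 1, the coefficients $\hat G_K^{-1}\chi_K$ obey the same bound with probability approaching one. Hence $|\hat\varepsilon_{Ki}-\varepsilon_i|\le C\delta_n\langle u_i\rangle^{p+2}$ for all $K$ and $i$. It follows that

$$\max_KN^{-1}\sum_i\hat k_K(u_i)^2(\hat\varepsilon_{Ki}-\varepsilon_i)^2=O_p(N^{-1}+K_n^{-2r})=o_p(1/\log K_n).\tag{A.7}$$

Since $|d\hat k_K^2|\le2\sup|\hat k_K|\,|d\hat k_K|$, Lemmas 1 and 3 also give

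$$\frac1{\sigma^2N}\sum_i\hat k_K(u_i)^2\varepsilon_i^2=-\int Q_n\,d\hat k_K^2=v(s_K)^2+o_p(1)$$

uniformly in $K$. With (A.7) and the triangle inequality, this proves the second expansion.

It remains to prove the Hausdorff convergence. If $x$ has denominator $q$, any $q$ consecutive values of $K$ give exactly the phases in $D_x$. If $x$ is irrational, then for each $\eta>0$ there is $J$ such that $x,2x,\dots,Jx$ are $\eta$-dense modulo one. The same holds for every translate, and hence for any $J$ consecutive values of $K$. Within such a block, $K/K_n$ varies by at most $J/K_n\to0$. Since $\bar K-\underline K\to\infty$, every element of $\mathcal K_n$ lies in such a block with probability approaching one. The limits of $\underline K/K_n$ and $\bar K/K_n$ complete the proof. *Q.E.D.*

### A.2 Proof of Corollary 4.1

Prékopa's (1973) theorem states that integrating a jointly log-concave function over some of its arguments gives a log-concave function of the others.

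**Lemma 4.** *$\Psi$ is positive, jointly log-concave, and continuous in $(c,b)$. It is strictly decreasing in $c$.*

*Proof.* For a finite set $S'\subset S$, write $(Z(s))_{s\in S'}$ as a linear function of a standard normal vector $\zeta$. The set of $(\zeta,c,b)$ such that $\min_{S'}(Z+b'\nu)\ge c$ is convex. By Prékopa's theorem, its probability is log-concave in $(c,b)$. Let $S'$ increase to a dense subset of $S$. By path continuity,

$$\tilde\Psi(c,b)=P\big(\min_S(Z+b'\nu)\ge c\big)$$

is a pointwise limit of log-concave functions, and so is log-concave.

By Lemmas 1 and 2.1, there is $R$ such that $\int_{-R}^Rk_su^\ell du\ge1/2$ for all $s$. Adding the drift $\lambda u^\ell1\{|u|\le R\}du$ to $dW$, with $\lambda>0$, raises $X$ everywhere by at least $\lambda/2$. By the Cameron–Martin theorem, the shifted law is equivalent to the original one. Taking $\lambda$ large shows that $\tilde\Psi(c,b)>0$ for every $(c,b)$.

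Thus $\log\tilde\Psi$ is finite and concave, and hence continuous. The minimum therefore has no atoms, and $\tilde\Psi=\Psi$. Finally, $\log\Psi(\cdot,b)$ is concave, nonincreasing, and negative, with limit zero at $-\infty$. It cannot be constant on an interval. *Q.E.D.*

*Proof of Corollary 4.1.* Since $X$ is continuous, $X_n$ is asymptotically equicontinuous. Theorem 3.1 then gives

$$\big(\min_KT_n(K),\ \max_KT_n(K)\big)\xrightarrow{d}\big(\min_S(Z+b'\nu),\ \max_S(Z+b'\nu)\big).\tag{A.8}$$

Part 1 follows from (2.1), Lemma 4, and the fact that $-Z$ has the same law as $Z$.

For part 2, fix $\tau=1$ and $b\ne0$. If $x$ is irrational, $b'\mu(1,\cdot)$ is a nonzero polynomial with integral zero on $[0,1]$, so it takes both signs. Now let $x$ have denominator $q\ge2$, let $p=r$, and put $m=r-\ell\ge2$. If $m$ is even, (A.1) gives

$$\sum_{j=1}^{q-1}B_m(j/q)=(q^{1-m}-1)B_m(0),$$

which has the opposite sign to $B_m(0)$. If $m$ is odd and $q\ge3$, then $B_m(1/q)=-B_m(1-1/q)\ne0$.

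If $\|b_n\|\to\infty$, take any subsequence along which $b_n/\|b_n\|\to\bar b$. By Theorem 3.1,

$$\frac{\min_KT_n(K)}{\|b_n\|}\xrightarrow{p}\min_S\bar b'\nu<0,\qquad \frac{\max_KT_n(K)}{\|b_n\|}\xrightarrow{p}\max_S\bar b'\nu>0.$$

Both probabilities therefore tend to zero. *Q.E.D.*

### A.3 Proof of Theorem 4.1

For $s=(\tau,\phi)\in S$, let $s^*=(\tau,1-\phi)$. When $x$ is rational, identify phase $1$ with phase $0$. This is legitimate because then $\ell\le r-2$, so that $k_{(\tau,1)}=k_{(\tau,0)}$ and $B_{r-\ell}(1)=B_{r-\ell}(0)$. The map $s\mapsto s^*$ is a bijection of $S$.

By Lemma 2.2, $\int k_{s^*}k_{t^*}=\int k_sk_t$ for all $s,t\in S$. Hence $v(s^*)=v(s)$, and the process $s\mapsto Z(s^*)$ has the same law as $Z$. Since $r-\ell$ is odd, (A.1) gives $\nu(s^*)=-\nu(s)$. Therefore

$$\min_S(Z+b\nu)=\min_{s\in S}\big(Z(s^*)-b\nu(s)\big)\overset d=\min_S(Z-b\nu).$$

Thus $\Psi(c,\cdot)$ is even. It is log-concave by Lemma 4, and so is nonincreasing in $|b|$. *Q.E.D.*

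### A.4 Proof of Proposition 4.1

Here $S$ consists of $(1,0)$ and $(1,1/2)$. Write $Z_1,Z_2$ and $\nu_1,\nu_2$ for the corresponding values of $Z$ and $\nu$. By Lemma 2.3, the correlation $\rho$ of $Z_1$ and $Z_2$ lies in $(-1,1)$.

I first show that $\nu_1+\nu_2\ne0$. Put $V(\phi)=v(1,\phi)^2$. Since $B_r(1/2)=-(1-2^{1-r})B_r(0)$, it suffices to prove that

$$V(1/2)/V(0)\ne(1-2^{1-r})^2.\tag{A.9}$$

By (3.1), Parseval's identity, and (A.3),

$$V(\phi)=\frac1{2\pi}\int_0^{2\pi}\frac{|\sum_jM(\phi-j)e^{\mathrm i\xi j}|^2}{\psi(\xi)}d\xi=2\int_0^{1/2}\frac{|\sum_h(t+h)^{-r}e^{2\pi\mathrm ih\phi}|^2}{\sum_h(t+h)^{-2r}}dt.$$

For $r=2$, $\psi(\xi)=(2+\cos\xi)/3$. The first integral gives $V(0)=\sqrt3$ and $V(1/2)=(3-\sqrt3)/2$, whose ratio is not $1/4$.

For $r\ge4$, use the second integral and put $y=t/(1-t)$. At $\phi=0$, the integrand is at least $t^r\sum_h(t+h)^{-r}\ge1+y^r$. At $\phi=1/2$, the sum in the numerator is

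$$\sum_{j\ge0}(-1)^j\big[(j+t)^{-r}-(j+1-t)^{-r}\big].$$

The bracketed terms are positive and decreasing, and the denominator is at least $t^{-2r}$. The integrand is thus at most $(1-y^r)^2$. Since $dt=(1+y)^{-2}dy$ and $(1+y)^{-2}\ge(2-y)/4$,

$$V(0)\ge1+\frac12\int_0^1y^r(2-y)\,dy,\qquad V(1/2)\le1-\frac12\int_0^1(2y^r-y^{2r})(2-y)\,dy.$$

For $r=4$, these bounds are $67/60$ and $149/180$, so the ratio is at most $149/201<49/64$. For $r\ge6$, the ratio is at most

$$1-\frac1{2(r+1)}<1-2^{2-r}<(1-2^{1-r})^2.$$

This proves (A.9).

Let $\Sigma$ be the covariance matrix of $(Z_1,Z_2)$, let $\mathbf 1=(1,1)'$ and $\nu=(\nu_1,\nu_2)'$, and define

$$I(\eta)=(\mathbf 1-\eta\nu)'\Sigma^{-1}(\mathbf 1-\eta\nu)=\frac{2-2\eta(\nu_1+\nu_2)}{1+\rho}+O(\eta^2).$$

Fix $\eta$ with $I(\eta)<I(0)$. Integrating the normal density over the unit square with lower corner $c(\mathbf 1-\eta\nu)$ gives, as $c\to\infty$,

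$$\Psi(c,\eta c)\ge\exp\big(-c^2I(\eta)/2-O(c)\big).$$

On the other hand,

$$\Psi(c,0)\le P(Z_1+Z_2>2c)\le\exp\big(-c^2I(0)/2\big).$$

Hence $\Psi(c,\eta c)/\Psi(c,0)\to\infty$. As $\alpha\to0$, we have $c^0\to\infty$ and $\Psi(c^0,0)=\alpha/2$, which gives the result. *Q.E.D.*

### A.5 Proof of Proposition 4.2

We have

$$T_K^*=\frac{d_n}{\widehat{se}_K}\cdot\frac1{\sigma\sqrt N}\sum_i\hat k_K(u_i)\hat\varepsilon_{Ki}e_i.$$

Replace $\hat\varepsilon_{Ki}$ by $\varepsilon_i$. The resulting errors are at most $2K_n$ conditionally centered Gaussian variables. By (A.7), their variances are uniformly $o_p(1/\log K_n)$, so their maximum absolute value is $o_p(1)$.

Given the data, $H[\varepsilon e]/(\sigma\sqrt N)$ has the law of $W^*\circ Q_n$, where $W^*$ is a two-sided Brownian motion independent of the data. By Lemma 3, $W^*\circ Q_n-W^*$ tends to zero in probability, uniformly on compact sets. Doob's inequality gives

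$$E\sup_{|u|\le R}W^*(Q_n(u))^2\le CR.$$

The dyadic argument in Lemma 3 then yields $\|W^*\circ Q_n-W^*\|_w=o_p(1)$.

By (A.4), Lemma 1, and (3.2), the vector $(T_K^*)$ can therefore be coupled, preserving its conditional law, so that

$$\max_K|T_K^*-Z^*(s_K)|=o_p(1).\tag{A.10}$$

Here $Z^*$ is a copy of $Z$ that is independent of the data. With the Hausdorff convergence in Theorem 3.1, the conditional law of $\min_KT_K^*$ converges weakly in probability to that of $\min_SZ$. By Lemma 4, $\hat c^0\xrightarrow{p}c^0$. By Lemma 2.3, $S$ contains two points at which $Z$ has correlation less than one. Hence $\Psi(z,0)<\alpha/2$ and $c^0<z$.

For part 2, let $P^*$ denote conditional probability. By symmetry, for $c\ge0$,

$$P^*\big(\min_K|T_K^*|>c\big)\ge2P^*\big(\min_KT_K^*>c\big).$$

Taking $c=\hat c^{\inf}$ shows that $\hat c^0\le\hat c^{\inf}$. If $x$ is irrational, $S$ is connected. Then $P(\min_S|Z|>c)=2\Psi(c,0)$ for $c\ge0$, and (A.10) gives $\hat c^{\inf}\xrightarrow{p}c^0\vee0$.

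For part 3, multiplying $\hat\nu_K$ by $d_nK_n^{r-\ell}$ does not change $\hat c^{\rm LF}$. After this rescaling, $\max_K|\hat\nu_K-\nu(s_K)|=o_p(1)$. By (A.10) and Lemma 4, $\hat c(b)\xrightarrow{p}c(b)$ for each $b$. These functions are Lipschitz in $b$, with constants $\max_K|\hat\nu_K|=O_p(1)$ and $\max_S|\nu|$. The convergence is therefore uniform on compact sets.

By Corollary 4.1.2, $\nu$ takes both signs. Each $Z(s)$ is standard normal, as is each $T_K^*$ given the data. Comparing the minimum with one coordinate gives $\eta>0$ such that

$$c(b)\le z-\eta|b|,\qquad \hat c(b)\le z-\eta|b|/2\qquad\text{for all }b,$$

the second with probability approaching one. Both suprema can thus be restricted to a fixed compact set, and $\hat c^{\rm LF}\xrightarrow{p}c^{\rm LF}$. The supremum of $c(b)$ is attained. It is less than $z$ because $c(0)<z$ and $c(b)<z$ for $b\ne0$. *Q.E.D.*

### A.6 Proof of Theorem 5.1

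Since $\hat c^{\inf}\ge\hat c^0$, it suffices to consider $\hat c^0$ in case 1. In all three cases, $\hat c$ then converges in probability to a constant $c$, by Proposition 4.2.

Every subsequence has a further subsequence along which either $\|b_n\|\to\infty$ or $b_n\to b$. In the first situation, Corollary 4.1.2 shows that both error probabilities tend to zero. Its exceptional case does not arise, because the additional condition at $x=1/2$ keeps $b_n$ bounded.

In the second situation, the limits are $\Psi(c,b)$ and $\Psi(c,-b)$. They are at most $\alpha/2$ by Theorem 4.1 in case 1, and by the definition of $c^{\rm LF}$ in case 2. In case 3, Corollary 4.1.2 shows that for every $b$ there is $s\in S$ with $b'\nu(s)\le0$. Hence

$$\Psi(z,b)\le P(Z(s)>z)=\alpha/2.$$

This proves (5.1).

If $b_n\to0$ and $\hat c=\hat c^0$, both limits equal $\Psi(c^0,0)=\alpha/2$. If $c^0\ge0$, the events $\{\min_SZ>c^0\}$ and $\{\max_SZ<-c^0\}$ are disjoint. By (A.8) and the absence of atoms, the coverage converges to $1-\alpha$. *Q.E.D.*

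### A.7 Proof of Theorem 5.2

The convergence follows from Theorem 3.1 and Proposition 4.2, in the same way as (A.8). By symmetry, $-L_0$ has the law of $U_0$, and

$$P(U_0\le0)=P\big(\max_SZ\le-c^0\big)=\alpha/2=\Phi(-z).$$

I use the Gaussian isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1978) in the following form. If $\zeta$ is a standard normal vector, $F$ is $\lambda$-Lipschitz, and $P(F(\zeta)\le0)\ge\Phi(a)$, then

$$P(F(\zeta)\le t)\ge\Phi(a+t/\lambda)\qquad\text{for all }t\ge0.$$

For a finite set $S'\subset S$, the variable $\max_{S'}(X+c^0v)$ is a $\bar v$-Lipschitz function of a standard normal vector. It is at most $U_0$, so it is nonpositive with probability at least $\Phi(-z)$. It is therefore at most $t$ with probability at least $\Phi(t/\bar v-z)$. Letting $S'$ increase to a dense subset of $S$ proves (5.2).

Consequently,

$$E(U_0)_+\le\int_0^\infty\Phi(z-t/\bar v)\,dt=\bar v\,[z\Phi(z)+\Phi'(z)].$$

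The same bound holds for $E(-L_0)_+$. Finally,

$$(U_b-L_b)_+\le(U_0)_++(-L_0)_++\max_Sb'\mu-\min_Sb'\mu,$$

and taking expectations gives (5.3). *Q.E.D.*
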